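# Which Losers Make Error-Driven Phonotactic Learning Predictable?

Claude

*Autonomous unpublished manuscript*

**Abstract**

An error-driven phonotactic learner compares each training form with a *loser*. Magri and Kager (2015) replace the classical loser, the currently optimal candidate, with a *closest* loser. They argue from a test case that this makes the learner easier to analyze. This paper asks whether the analysis can be left to an algorithm. When the data pull no constraint both up and down, the answer depends on the loser: deciding whether learning succeeds is coNP-complete with closest losers but undecidable with classical losers, even with a single markedness constraint. One constraint pulled both ways suffices to make the problem undecidable with closest losers too.

## 1 Error-driven phonotactic learning and the problem of verifying its success

In Optimality Theory (OT; Prince and Smolensky, 2004), a ranking of the constraints determines which forms are licit. We work with finite segment inventories. The forms are divided into *classes*, and the forms in a class are the candidates of one another. Within its class, a form is identified with the set of binary features it bears. The faithfulness constraints are the constraints IDENT[f], one per feature, and we write f for IDENT[f]. A markedness constraint M assigns a non-negative integer M(y) to each form y. A form is *unmarked* if all these numbers are zero.

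For distinct forms y and z in one class, the winner-preferring and loser-preferring constraints are given in (1), where △ is symmetric difference.

(1) W(y, z) = (y △ z) ∪ {M : M(y) < M(z)},  L(y, z) = {M : M(z) < M(y)}

A form is *licit* under a ranking if it is the optimal candidate of some underlying form. The constraints in (1) are exactly those which distinguish y from z, whatever the underlying form. If that form is y itself, all the faithfulness constraints among them favor y. Hence:

(2) y is licit if and only if, for every other z in its class, the top-ranked constraint of W(y, z) ∪ L(y, z) belongs to W(y, z).

In particular, unmarked forms are always licit. An *instance* is an explicit list of forms and violations together with a *target*, which is the set of forms licit under some ranking.

The *error-driven ranking algorithm* (EDRA; Tesar and Smolensky, 1998; Boersma, 1998; Magri, 2012) gives each constraint a numerical *height* h. Faithfulness constraints start at 0 and markedness constraints at a positive integer θ. For a set W, we write h(W) for the greatest height in W. A ranking *respects* the heights if it puts higher constraints above lower ones.

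The *elementary ranking conditions* (ERCs; Prince, 2002) of a target form y are the pairs (W; ℓ) with W = W(y, z) and ℓ ∈ L(y, z) for some z. Each thus has a single loser-preferrer. An ERC is *active* if h(ℓ) ≥ h(W). The corresponding update is (3).

(3) Raise every member of W by 1/(|W| + 1) and lower ℓ by 1.

When the learner receives a target form y which has an active ERC, it calls one of two subroutines.

(4) a. *Classical.* Take any ranking which respects the heights and maps y to some z ≠ y. Raise W = W(y, z) as in (3), and lower by 1 every ℓ ∈ L(y, z) with h(ℓ) ≥ h(W).

  b. *Closest* (Magri and Kager, 2015). Among the active ERCs of y, take any one which minimizes |W|, and apply (3).

A *run* is a sequence of updates, continued until no target form has an active ERC. Runs have length O(θ) on a fixed instance. Indeed, each W contains a faithfulness constraint, so no height falls below −1, while each update lowers the sum of the heights by at least 1/(|W| + 1). A run *succeeds* if every ranking which respects its final heights yields exactly the target. Otherwise it *fails*.

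(5) **The guarantee problem.** Given an instance, is there a θ₀ such that every run succeeds whenever θ ≥ θ₀?

This is the kind of guarantee that Magri and Kager prove for closest losers on two velar inventories; their second proof needs θ to be large. The general guarantees they recall cover targets for which the relative ranking of the faithfulness constraints does not matter (Magri, 2013; Magri, 2014a). Beyond those, they proceed by hand, cutting a run into stages and bounding the numbers of updates with the tools of Magri (2014b). We ask when such work can be automated, and whether the choice in (4) makes a difference.

Earlier hardness results for OT address other questions: computing the optimal candidate (Hao, 2024), finding a consistent ranking (Eisner, 2000), and, closest to ours, finding a most restrictive one, which is NP-complete (Magri, 2010). These problems are decidable and do not involve the choice of the loser. Outside phonology, online gradient descent can encode polynomial-space computations (Chatziafratis et al., 2018), and replicator dynamics can simulate Turing machines (Andrade et al., 2022).

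## 2 A class of instances on which closest losers are predictable

Call an ERC (W; ℓ) of y *redundant* if y also has an ERC (W′; ℓ) with W′ ⊊ W. The second is active whenever the first is. As Magri and Kager observe, subroutine (4b) therefore ignores redundant ERCs. Call a constraint *mixed* if it is winner-preferring in some irredundant ERC of the target and loser-preferring in another. An instance with no mixed constraint is *polarized*.

Two natural families are polarized. In the first, the target has just one marked form y, and markedness constraints assign at most one violation. Those violated by y are then never winner-preferring, and the others are never loser-preferring. The inventory {k, ɣ}, which is the first test case of Magri and Kager, belongs here. Their second test case is not polarized.

In the second family, adding a feature never improves a form. Call an instance *monotone* if each class is closed under intersection and, within a class, x ⊆ y implies M(x) ≤ M(y) for all M. Suppose that a loser z gives y the ERC (W; ℓ). Then the loser y ∩ z gives it the ERC (y ∖ z; ℓ), and y ∖ z ⊆ W. So irredundant ERCs have only faithfulness constraints as winner-preferrers. Every monotone instance is thus polarized, whatever its target.

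On a polarized instance, an ERC which has become inactive stays inactive. Furthermore, subroutine (4b) consults the heights only to see which ERCs are active. A run therefore has at most as many stages as there are ERCs, with a fixed menu of updates in each stage. Counting the updates in each stage gives a system of linear inequalities, as in Ibarra's (1978) treatment of counters with boundedly many reversals. Appendix A derives the following result.

**Theorem 1** *With closest losers, the guarantee problem for polarized instances is coNP-complete. For each such instance, the set of θ for which every run succeeds is ultimately periodic and can be computed. If the guarantee holds, it holds with a θ₀ whose number of digits is polynomial in the size of the instance.*

## 3 Why classical losers are not predictable

Suppose that a form y violates only M and has two competitors, both unmarked, which differ from it in {a, b} and in {a, c, d}. The closest subroutine always picks the first, so that a and b both end above M. The classical subroutine picks the first when b is below c and d, and the second when b is above them. It keeps h(b) within a constant of h(a)/2, and for large θ only a ends above M. If another class requires M ≫ b, only classical losers succeed. Magri and Kager give an instance where only closest losers do. Neither subroutine is thus uniformly more successful.

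The example also shows that the classical subroutine compares faithfulness constraints *with each other*. Such a comparison can change its outcome any number of times, although the constraints only rise. In effect the learner holds a *race*: it repeatedly takes, from a fixed family of sets, a set whose highest member is lowest, and raises that set.

Appendix B shows that a race can simulate any counter machine. Races resemble the Waterfall Model, a universal programming language in which the lowest of several timers fires (ais523, 2018). Here, however, all members of a set rise by the same amount, they all start at zero, and ties are broken arbitrarily. Appendix C handles the ties by running three copies of the machine, of which at most one can start incorrectly.

Recall that Σ⁰₂ is the class of problems of the form "there is an m such that for all n a decidable condition holds". A Σ⁰₂-complete problem is strictly harder than the halting problem.

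**Theorem 2** *With classical losers, the guarantee problem is Σ⁰₂-complete. This holds already for monotone instances with one markedness constraint and one marked form in the target. No computable function of such an instance bounds the least θ₀ whenever one exists.*

## 4 How far the analysis by stages extends

Theorem 1 might suggest that a longer analysis by stages would handle a few mixed constraints. It cannot handle even one in general.

Let C be a markedness constraint which one ERC raises in very small steps. Give each set S of a race an ERC with fewer winner-preferrers, which raises S and lowers C. As C rises, the first of these ERCs to become active is the one whose set has the lowest maximum. Subroutine (4b) applies it at once, and C drops again. So C carries out the comparison which (4b) cannot make directly. The preference for small ERCs plays the role of the priorities which let Petri nets simulate counter machines (Hack, 1976). Appendix D builds an inventory on this idea.

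**Theorem 3** *With closest losers, the guarantee problem is Σ⁰₂-complete. This holds already for instances with one mixed constraint and a target of four forms, only one of them marked. No computable function of such an instance bounds the least θ₀ whenever one exists.*

## 5 Conclusion

The complexity of the guarantee problem is summarized in (6).

(6)

| | classical losers | closest losers |
|---|---|---|
| no mixed constraint | Σ⁰₂-complete | coNP-complete |
| at most one mixed constraint | Σ⁰₂-complete | Σ⁰₂-complete |
| all instances | Σ⁰₂-complete | Σ⁰₂-complete |

The analytical advantage which Magri and Kager attribute to closest losers is thus real: on polarized instances, it is the difference between a decidable and an undecidable problem. In the other five cases, no sound proof system with mechanically checkable proofs establishes all true guarantees.

The negative results need no adversarial order of the data, since only one form triggers updates. Nor do they need adversarial tie-breaking, since all runs have the same outcome at the values of θ used in the proofs. They do use arbitrarily many features, and markedness constraints with no phonetic grounding. We leave open what happens when the number of features is fixed.

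## A Proof of theorem 1

### A.1 Describing the failing runs

We consider only irredundant ERCs, each labeled with its target form. If a redundant ERC is active, so is an irredundant one with a smaller W. A run therefore ends exactly when no irredundant ERC is active.

For a set I of ERCs, let P(I) consist of those which minimize |W| among the members of I with the same label. These are the possible updates when I is the set of active ERCs. Let Δ(r) be the vector which ERC r adds to the heights. Since no constraint is mixed, we have:

(7) For any ERCs r and (W; ℓ), adding Δ(r) to any height vector does not increase h(ℓ) − h(W).

A *schedule* consists of:

- a chain I₁ ⊋ … ⊋ I_{k+1} = ∅ of sets of ERCs;
- an ERC r_j ∈ P(I_j) for each j ≤ k;
- a *witness* in W for each j ≤ k + 1 and each (W; ℓ) ∉ I_j;
- a ranking ≫ which does not yield the target.

A schedule has polynomial size and can be checked in polynomial time. Introduce integer unknowns θ ≥ 1 and α(j, r) ≥ 0 for j ≤ k and r ∈ P(I_j). Let h₁ be the initial height vector, and put

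h′_j = h_j + Σ_r α(j, r) Δ(r),  h_{j+1} = h′_j + Δ(r_j).

The *system* of the schedule consists of the following linear inequalities.

(8) a. Under h_j, the witness of each (W; ℓ) ∉ I_j is strictly higher than ℓ.

  b. Under h′_j, each (W; ℓ) ∈ I_j has ℓ at least as high as every member of W.

  c. The heights h_{k+1} weakly decrease along ≫.

**Lemma 1** *Some run with initial value θ fails if and only if the system of some schedule has an integer solution with that value of θ.*

*Proof.* Cut a failing run into maximal stages during which the set of active ERCs is constant. By (7), these sets form a decreasing chain. Let r_j be the last update of stage j, and let α(j, r) count the other updates by r in that stage. Suitable witnesses and a suitable ranking exist, and (8) holds.

Conversely, take a solution. For each j in turn, perform the updates counted by α(j, ·) in any order, followed by r_j. At every vector on the way from h_j to h′_j, the ERCs outside I_j are inactive by (7) and (8a). Those in I_j are active by (7) and (8b). Every update is thus permitted. No ERC is active under h_{k+1}, and the run fails by (8c). ■

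By lemma 1, the set of θ with a failing run is definable in Presburger arithmetic. Such a set of natural numbers is effectively ultimately periodic (Ginsburg and Spanier, 1966).

Now clear denominators and replace each strict inequality u > v by u ≥ v + 1. The systems retain polynomial size. We use three standard facts (Schrijver, 1986, chapters 10 and 17). A system of rational linear inequalities with a rational solution has one of polynomial size. The same holds for integer solutions. A finite optimum of a linear program has polynomial size.

Consider a system with an integer solution. If its homogeneous version has a rational solution with θ > 0, adding suitable multiples of it gives integer solutions with θ unbounded. Otherwise, the maximum of θ over the real solutions is finite and has polynomial size.

The guarantee therefore fails exactly when some schedule has both an integer solution and such a homogeneous solution. This puts the problem in coNP. If the guarantee holds, the finite maxima bound all failing θ, which gives the claim about θ₀.

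### A.2 Hardness

Take a formula in conjunctive normal form with n variables and nonempty clauses. Use a feature c_i for each variable, and a feature for each of its literals p_i and ¬p_i. Class i has the marked form ∅ and the unmarked forms {c_i, p_i} and {c_i, ¬p_i}. A further class has a marked form v = ∅, and the clauses as its unmarked forms. There are 12n markedness constraints, each violated once by every marked form.

The target contains all forms but v. It is obtained by ranking the c_i above the markedness constraints and the literals below them. The instance is polarized. By (2), a run fails exactly when some ranking respecting its final heights puts a literal of every clause above all markedness constraints.

Suppose that the formula is satisfiable. In each class i, always choose the loser containing the true literal. That literal keeps the height of c_i and ends above all markedness constraints. So some run fails for every θ.

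Conversely, suppose that a run fails with θ ≥ 2. Each update raises some c_i by 1/3, and h(c_i) never exceeds θ + 1/3. There are thus at most 4nθ updates, and some markedness constraint ends at height at least 2θ/3. But

h(p_i) + h(¬p_i) = h(c_i) < 4θ/3.

At most one literal of each variable can therefore be ranked above that constraint. The literals so ranked satisfy the formula. ■

## B Two auxiliary results

### B.1 A race which simulates a counter machine

A *counter machine* has finitely many states and counters x₁, …, x_k. It starts in a state q₀ with all counters at zero. A state has either one outgoing transition, which increments a counter, or two. In the latter case, one decrements a specified counter if it is positive, and the other, the *zero transition*, is taken if that counter is zero. The machine never stops. We assume at least three states, and hence at least three transitions. Let x_i(t) be the value of counter i after t steps.

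The race has *registers* P_q for the states, R_e for the transitions, X_i for the counters, and one more register D. They fall into four groups:

Γ₀ = {P_{q₀}},  Γ₁ = {all R_e},  Γ₂ = {D},  Γ₃ = {all other registers}.

Each transition e from q to q′ contributes two sets.

(9) a. A_e contains P_q and every R_f with f ≠ e. It also contains X_i if e decrements counter i, and D if e is a zero transition.

  b. B_e contains R_e, every P_s with s ≠ q′, and every X_i such that e does not increment counter i. It also contains D unless e is a zero transition.

The registers in Γ_j start at height j. The *level* λ is the minimum of h(S) over the sets S in (9). A *move* adds 3 to all members of a set which attains the level.

Informally, the current state is the one whose register lags behind, and the lag of X_i records counter i. The register D delays the zero transition just enough for a possible decrement to come first.

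**Lemma 2** *At each move exactly one set attains the level, and every other set has height at least λ + 1. After 2t or 2t + 1 moves:*

*(i) 3t + 1 ≤ λ ≤ 3t + 3, and h(Γ_j) ≥ λ − 3 for each j;*

*(ii) h(X₁) ≥ λ if x₁(t) = 0;*

*(iii) h(X₁) ≤ λ + 5 − 3x₁(t).*

*Proof.* Let q be the state after t steps. We show by induction that after 2t moves the heights, less 3t, are as in (10). This is true for t = 0.

(10)

| P_q | each R_f | D | P_s, s ≠ q | X_i |
|---|---|---|---|---|
| 0 | 1 | 2 | 3 | 3 − 3x_i(t) |

Every B_f contains some P_s with s ≠ q. So does every A_f whose transition leaves a state other than q. All these sets have height 3. An incrementing transition from q has an A-set of height 1. A decrementing one has an A-set of height 1 if its counter is positive, and 3 otherwise. A zero transition from q has an A-set of height 2. The unique lowest set is therefore A_e, where e is the transition the machine takes.

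After A_e has been raised, B_e has height 3. Every other set contains some R_f with f ≠ e, now at height 4. So B_e is raised next.

Together, the two moves raise D and each R_f once. They raise X_i zero times, twice, or once, according as e increments counter i, decrements it, or leaves it alone. They leave P_{q′} at 3 and the other P_s at 6. This is (10) for t + 1. Claims (i)–(iii) can be read off these heights. ■

### B.2 From simulation to undecidability

Fix one of the subroutines in (4). An instance *tracks* a machine if there are constants b and 0 < c < c′ such that (11) holds for all large θ.

(11) a. If x₁(t) = 0 for all integers t in [cθ, c′θ], every run fails.

  b. If x₁(t) ≥ b for all integers t in [cθ, c′θ], every run succeeds.

**Lemma 3** *Suppose that from each counter machine we can compute an instance which tracks it and belongs to a given decidable family. Then the guarantee problem for that family is Σ⁰₂-complete, and the least θ₀ has no computable bound.*

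*Proof.* For fixed θ, all runs can be listed. Hence (5) is in Σ⁰₂.

It is Σ⁰₂-complete to decide whether a program enumerates a finite set (Soare, 1987, chapter IV), and counter machines can simulate any program (Minsky, 1967). Build a machine which simulates the enumeration forever on counters other than x₁, incrementing x₁ after each simulated step. When the kth distinct element appears, the machine empties x₁ and pauses before resuming.

To time the pauses, it keeps a tally, which is incremented after each of its other instructions outside the pauses. The kth pause doubles the tally k times. A doubling takes time proportional to the amount added. At the start of each pause, the tally is thus within a fixed factor of the elapsed time, and the kth pause multiplies the elapsed time by Ω(2^k).

If the set is finite, x₁(t) tends to infinity, and the guarantee holds by (11b). If it is infinite, [cθ, c′θ] lies within a pause for arbitrarily large θ, and the guarantee fails by (11a).

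Finally, a computable bound on θ₀ would make the guarantee equivalent to success at every θ beyond the bound. Its failure would then be recursively enumerable, which is impossible for a Σ⁰₂-complete problem. ■

Both constructions below adjust promotion amounts by *padding*. To give a set W the promotion amount 1/N, we add new features, used in no other set, until |W| = N − 1. These *pads* start at zero and rise only when W does. A pad is thus never higher than any other feature in its set. From now on, θ is large relative to the instance.

## C Proof of theorem 2

### C.1 The instance

Take three disjoint copies of the registers of B.1. Add four registers J₀, …, J₃ to each copy. Let ρ be the resulting number of registers per copy, and put n = 12ρ.

The features are the registers, the *cells* of the cube {1, …, n}³, and the pads introduced below. A *plane of copy i* is the set of cells with a given ith coordinate. Planes of the same copy are disjoint, while planes of different copies meet. Each copy contributes the sets in (12).

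(12) a. *Starting sets:* Γ_j ∪ {J_j} for j = 0, …, 3, with promotion amount (30 + j)/K.

  b. *Working sets:* S ∪ Π, where S is one of A_e, B_e, {J_j} and Π is any plane of that copy, with promotion amount 3/K.

Here K is a multiple of 30·31·32·33, large enough that every set receives a pad. In this appendix, heights are measured in units of 1/K.

There is one markedness constraint M, with values 0 and 1. The first class consists of the marked form y bearing all features, and of all forms disjoint from at least one padded set in (12), which are unmarked. The second class consists of all sets of copies of X₁, and those with at least two members are marked. The instance is monotone.

The target consists of y and the unmarked forms. It is obtained by ranking the pads above M and all other features below M.

Only y triggers updates. If a ranking maps y to z ≠ y, then z is unmarked and y ∖ z contains a padded set W. In fact y ∖ z = W, since otherwise the candidate y ∖ W would beat z. The update thus raises W and lowers M. Since z also beats y ∖ W′ for every other padded set W′, we obtain:

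(13) W is not chosen if h(W ∖ W′) > h(W′ ∖ W) for some other set W′.

In particular, the chosen set attains the minimum Λ of h(W) over all sets in (12). The run continues as long as h(M) ≥ Λ. Since Λ never decreases, we also have:

(14) No feature is ever higher than Λ + 33.

### C.2 Analysis of the opening

The sets chosen while Λ = 0 are pairwise disjoint. There are thus boundedly many, and the run outlasts this opening. Since planes of different copies meet, all working sets among them belong to a single copy. Fix two copies which contribute none, and call them *good*.

A starting set of a good copy meets no other set, apart from working sets of that copy. It keeps Λ at zero until it is chosen, so it is chosen exactly once in the opening. When the opening ends, each good copy has Γ_j at height 30 + j. This is the initial position of the race, shifted by 30.

### C.3 Analysis after the opening

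The cells must now stay out of the way. They do so because the learner spreads its updates evenly over the planes. Let γ be the greatest height of a cell.

**Lemma 4** *At all times, γ ≤ 9 + (Λ + 33)/4.*

*Proof.* Suppose that a plane Π has been used more often than a plane Π′ of the same copy. Each cell of Π is then higher than the corresponding cell of Π′. The pads of S ∪ Π′ are no higher than the cells of Π′, so (13) excludes S ∪ Π. Each copy thus always uses one of its least used planes.

If copy i has made f_i updates by working sets, it follows that

γ ≤ 3 Σ_i ⌈f_i/n⌉ ≤ 9 + (3/n) Σ_i f_i.

Each such update adds 3 to at least one of the 3ρ registers. By (14), 3 Σ_i f_i ≤ 3ρ(Λ + 33). Substituting n = 12ρ gives the claim. ■

**Lemma 5** *After the opening, every update by a set of a good copy either leaves its race unchanged or makes the next move of that race. The level λ of the race, including the shift by 30, satisfies Λ ≤ λ ≤ Λ + 33.*

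*Proof.* Suppose that the race has been followed so far, so that lemma 2 applies and λ ≥ 31. Adding a plane to the lowest set of the race shows that Λ ≤ max(λ, γ).

Assume that γ ≥ λ − 3. Then Λ ≤ γ + 3, and lemma 4 gives γ ≤ 18 + γ/4, that is, γ ≤ 24. This contradicts λ − 3 ≥ 28. Hence γ < λ − 3 and Λ ≤ λ. The bound λ ≤ Λ + 33 follows from (14).

Now consider the next update. Let W be the starting set built on Γ_j, and let W′ be a working set built on {J_j}. By lemma 2(i),

h(W ∖ W′) ≥ λ − 3 > γ ≥ h(W′ ∖ W).

So (13) excludes W. A working set built on a wrong A_e or B_e has height at least λ + 1 > Λ and is excluded too. The remaining sets of the copy are built on some {J_j} or on the correct set of the race. ■

### C.4 Putting the pieces together

Before the last update, h(M) ≥ Λ. That update lowers M by K units and raises Λ by at most 33. At the end of the run, therefore:

(15) Λ − K − 33 ≤ h(M) < Λ.

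If the run has s updates, h(M) = K(θ − s). By (15), Λ = O(θ). Every update raises some feature by at least 3, so (14) gives s = O(Λ + 1). Thus Kθ = h(M) + Ks = O(Λ + 1), and Λ = Θ(θ). By lemmas 5 and 2(i), each good copy has simulated a number t of steps lying in [cθ, c′θ], where c and c′ depend only on the instance.

Suppose that x₁(t) = 0 throughout this interval. By lemma 2(ii), both good copies have h(X₁) ≥ λ ≥ Λ > h(M). The marked form consisting of these two features is then licit by (2), and the run fails.

Suppose instead that x₁(t) ≥ K + 24 throughout. By lemmas 2(iii) and 5, both good copies have

h(X₁) ≤ Λ + 38 − 3(K + 24) < h(M).

Each marked form of the second class then loses to the unmarked form obtained by removing the good copies of X₁. The form y is licit because it has no active ERC. So the run succeeds.

The instance tracks the machine, and lemma 3 applies. ■

## D Proof of theorem 3

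### D.1 The instance

Take one copy of the registers of B.1. Let K ≥ 10 be an integer exceeding their number by at least 3. Put ε = 1/(6K) and m = 400K³. The features are the registers, two further features E and G, and pads. The markedness constraints are C, T, Z₁, …, Z_m, N₁, N₂, N₃.

The first class contains y = ∅ and one loser for each case listed in (16). A loser bears exactly the features among its winner-preferrers, including its own pads.

(16)

| | winner-preferrers, before padding | loser-preferrers | promotion | cases |
|---|---|---|---|---|
| a | E, all registers | C | 1/K | one |
| b | G, the members of S | C | 1/(2K) = 3ε | each S in (9) |
| c | G, N_j, the members of Γ_j ∪ … ∪ Γ₃ | Z_j | 1/(6K) = ε | j = 1, 2, 3 |
| d | E, C | T | 1/(7K) | one |
| e | F | all Z_i | 1/(8K) | F = E, G |
| f | F | C, T, all Z_i | 1/(9K) | F = E, G |

The form y violates C, T and each Z_i twice, and satisfies each N_j. A loser in rows (a)–(e) has the violations of y, plus one for each winner-preferring markedness constraint and minus one for each loser-preferring one. The two losers u_E and u_G in row (f) are unmarked. These violations produce exactly table (16).

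The second class contains the form v = {X₁}, whose only violation is one of C, and the unmarked form v′ = ∅. The target is {y, u_E, u_G, v′}.

The purpose of u_E and u_G is to make all the other losers illicit.

**Lemma 6** *Suppose that a ranking puts E and G above C, T and all Z_i, and puts some Z_i above every feature other than E and G. It yields the target if C ≫ X₁, and the target together with v otherwise.*

*Proof.* Every row contains E or G, so y is licit. A loser in rows (a)–(e) violates every Z_i. It also agrees on both E and G with one of the unmarked forms u_E and u_G. It loses to that form and is illicit by (2). Finally, v is licit exactly when X₁ ≫ C. ■

In particular, some ranking yields the target. Only y has ERCs, and only C occurs on both sides of (16). The padded sets grow from row to row, so subroutine (4b) always uses the first row with an active ERC.

### D.2 Analysis of the opening

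Row (a) applies until C is below E. At that point, E and all registers have a common height H, with

H = θ/(K + 1) + O(1),  H − 1 − 1/K ≤ h(C) < H.

From then on, C rises only together with E, so row (a) stays inactive. Row (b) is inactive for the moment.

Each ERC of row (c) is active, because h(Z_j) = h(N_j) = θ and its features are far lower. Each applies exactly once, after which N_j stays above Z_j. The group Γ_j is now at height H + jε. This is the initial position of the race, scaled by ε and shifted by H. We write λ for its level in actual heights.

### D.3 Analysis of the simulation

The next stage lasts until rows (b) and (d) are both inactive. Row (d) slowly lifts C to the level, and row (b) then makes a move of the race.

**Lemma 7** *In this stage, the updates by row (b) are the successive moves of the race. At its end, their number s satisfies θ/(10K) ≤ s ≤ θ, and λ − 2 ≤ h(C) < λ. Moreover, C, T and all features are below θ/2, while E and G are at least θ/(20K²).*

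*Proof.* Let r count the updates by row (d). That row is active exactly when h(T) ≥ h(E), and no other update of this stage moves T or E. At the end of the stage, therefore,

r = (θ − H)/(1 + 1/(7K)) + O(1),

which lies between 0.8θ and θ.

Row (b) requires h(C) ≥ H, and C starts below H. Throughout the stage, then, s ≤ θ/(7K) + 1, and

h(G) = (s + 1)/(2K) < H.

So G is below every register, and the ERC of a set S is active exactly when h(C) ≥ h(S).

We show that λ − 2 ≤ h(C) < λ whenever row (b) is inactive. This holds initially. An update by row (d) raises C by less than ε. By lemma 2, it can activate only the ERC of the unique lowest set. If it does, that ERC applies next and makes the correct move. The constraint C then lies below the old level by at most 1, and the level rises by at most 3ε. This restores the inequalities.

At the end of the stage,

h(C) = H + r/(7K) − s + O(1),  λ = H + s/(4K) + O(1),

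where the second equation comes from lemma 2(i). Hence s = r/(7K + 7/4) + O(1) ≥ θ/(10K). It follows that h(E) ≥ H > h(G) ≥ θ/(20K²).

For the upper bounds, h(E) = H + r/(7K) < θ/2, and C and T are below E. The registers are at most H + h(G) < θ/2. No pad exceeds the other features of its set. ■

### D.4 Putting the pieces together

Row (e) now applies until E and G are both above every Z_i. These updates move neither C nor X₁, and they reactivate none of the rows (a)–(d).

Neither E nor G can exceed θ + 1, so there are at most 16K(θ + 1) such updates. Since m = 400K³, some Z_i ends at height at least

θ − 1 − (θ + 1)/(25K²).

By lemma 7, the pads of row (e) lag behind E or G by at least θ/(20K²). They therefore end at height at most θ + 1 − θ/(20K²). For large θ, that Z_i is above these pads. By lemma 7 again, it is also above C, T and every remaining feature other than E and G.

Thus E and G are above all loser-preferrers. Row (f) is inactive without ever having been used, and the run ends. Every ranking which respects the final heights satisfies the hypothesis of lemma 6.

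Put t = ⌊s/2⌋, which is Θ(θ) by lemma 7. If x₁(t) = 0, lemma 2(ii) gives h(X₁) ≥ λ > h(C), and the run fails. If x₁(t) ≥ 4K + 2, lemma 2(iii) gives

h(X₁) ≤ λ − (12K + 1)ε < λ − 2 ≤ h(C),

and the run succeeds. The instance tracks the machine, and lemma 3 applies. ■
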